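# A Recursive Regret Analysis for Misspecified Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the misspecified linear contextual bandit (MLCB) problem, in which the expected rewards of $K$ arms lie within an unknown distance $\varepsilon$ of a linear function of $d$ features. Takemura et al. (2021) showed that a variant of SupLinUCB has regret $\tilde O(\sqrt{dT\log K}+\varepsilon\sqrt d\,T)$ over $T$ rounds with high probability. We give a short, self-contained proof for the same algorithm with the same parameters. The first stage of the algorithm is a regression with a fixed design, and what it leaves for the later stages is another MLCB problem with smaller reward gaps. One regression estimate and one induction therefore prove the theorem. As is usual for SupLinUCB, we take the arms to be fixed in advance and the noise to be independent across rounds. We also show that the theorem is false if the noise is only required to be conditionally sub-Gaussian.

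## 1 INTRODUCTION

In the linear contextual bandit problem, a learner is shown $K$ vectors in $\mathbb R^d$ in each of $T$ rounds. It picks one and receives a noisy reward whose mean is linear in that vector. The misspecified version (MLCB) allows each mean to deviate from the linear model by up to $\varepsilon$. The learner's regret is the expected reward it loses by not always picking the best arm.

Takemura et al. (2021, Theorem 1) obtained a high-probability regret bound of $\tilde O(\sqrt{dT\log K}+\varepsilon\sqrt d\,T)$ with an algorithm that is not told $\varepsilon$. The algorithm sends the arms of each round through a sequence of *stages*, each of which either plays an arm or discards some arms. Their analysis follows one round through all the stages. It therefore needs confidence intervals at stages whose data were selected using earlier rewards, and it has to track a near-optimal arm as the candidate set shrinks.

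Our contribution is a simpler proof, which follows one stage through all the rounds. The first stage decides where to explore without reading any reward. Its exploring rounds are thus non-random, and its confidence intervals come from the ordinary tail bound for independent sums. Once the noise of those rounds is fixed, the surviving arms form a new problem that satisfies the original assumptions. The remaining stages are the same algorithm started one stage later, so induction bounds their regret. Table 1 lists what this removes.

**Table 1: Steps in the Two Proofs**

| Task | Takemura et al. (2021) | This work |
|---|---|---|
| Sample count and estimation error | Lemmas 1, 2 and 7 | Lemma 1 |
| Concentration for data selected using rewards | Lemma 3 | Not needed |
| Comparing arms within a stage | Lemmas 5 and 8, and the inductive step of Lemma 4 | Inequality (5) |
| Comparing a late stage with the original optimum | Lemmas 4 and 6 | Not needed |
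| Total regret | Three terms, bounded separately | One induction (Lemma 2) |

## 2 RELATED WORK

Stages were introduced by Auer (2002) and adopted in SupLinUCB by Chu et al. (2011). Both analyses rest on a lemma stating that the rewards stored by a stage are independent given the stored features (Auer, 2002, Lemma 14; Chu et al., 2011, Lemma 4). We do not need that lemma, although we use the design principle behind it, which is Auer's: a stage does not consult its own rewards when choosing what to store.

The closest work in spirit is by Vial et al. (2022, Section 3). They interpret a simplified SupLinUCB as an ensemble of single-threshold learners, and explain informally that each learner faces smaller reward gaps than its predecessor. Their regret theorem concerns Markov decision processes and has a larger dependence on $d$. We turn this picture into an induction hypothesis, and show that the same induction also settles the statistical dependence between stages.

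Zhang et al. (2023) also view SupLinUCB as a multi-level version of a single-threshold algorithm. Their gap-dependent analysis keeps the two elimination lemmas of Takemura et al. and uses confidence radii of order $\sqrt d$. Hu et al. (2026) apply SupLinUCB under misspecification to non-stationary bandits, relying on stagewise independence. A different approach, by model selection, gives $\tilde O(d\sqrt T+\varepsilon\sqrt d\,T)$ regret in expectation (Foster et al., 2020).

The calculations inside one stage are known, and we include them in full. The determinant argument is standard (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Controlling the misspecification by the Cauchy–Schwarz inequality follows Lattimore et al. (2020) and Takemura et al. (2021). Inequality (5) condenses the arm comparisons of the latter paper.

## 3 PROBLEM SETTING

Write $[n]=\{1,\dots,n\}$ and let $K\ge2$. Features $x_t(i)\in\mathbb R^d$ and means $\mu_t(i)$, for $t\in[T]$ and $i\in[K]$, are arbitrary but fixed before play. In round $t$ the learner sees that round's features, plays an arm $i_t$, and receives $r_t=\mu_t(i_t)+\eta_t(i_t)$.

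**Assumption 1** (noise). The vectors $(\eta_t(i))_{i\in[K]}$ are independent across rounds, and $\mathbb E\exp(z\eta_t(i))\le\exp(z^2R^2/2)$ for all $t$, $i$ and $z\in\mathbb R$.

**Assumption 2** (misspecification). For some $\theta\in\mathbb R^d$ and $\varepsilon\ge0$, every residual $\varepsilon_t(i)=\mu_t(i)-\theta^\top x_t(i)$ satisfies $|\varepsilon_t(i)|\le\varepsilon$.

Let $L,M,B>0$ be such that $\|x_t(i)\|_2\le L$, $\|\theta\|_2\le M$ and $\mu_t(i)-\mu_t(j)\le B$ throughout. The regret is

$$R(T)=\sum_{t\in[T]}\Big(\max_{i\in[K]}\mu_t(i)-\mu_t(i_t)\Big).$$

This setting differs in two places from the wording of Takemura et al. (2021), and the theorem fails without either change. First, they do not say explicitly that the arms are fixed in advance. With adaptively chosen arms, the minimax regret is $\Omega(K^{1/4}\sqrt{dT})$ for $K\le d$ and $T\ge d^2$, even when $\varepsilon=0$ (Jin, 2026, Theorem 1). Second, their noise assumption asks only for sub-Gaussianity given the past. Appendix A shows that the algorithm can have linear regret under that condition alone. Neither fact is used in our proof.

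## 4 ALGORITHM

We restate Algorithm 1 of Takemura et al. (2021), writing its inner loop as a recursive call. Its parameters are $\lambda>0$, $\alpha>0$ and $c>1$. We write $x_\tau=x_\tau(i_\tau)$ for a played feature vector and $\|x\|_A=\sqrt{x^\top Ax}$.

> **Algorithm 1.** Each stage keeps its own set $\Psi$ of stored rounds, initially empty. Every round begins by calling stage 1 with the set $[K]$.
>
> When stage $s$ is called in round $t$ with a set $I_t$, it computes $V=\lambda I_d+\sum_{\tau\in\Psi}x_\tau x_\tau^\top$ and, for $i\in I_t$,
> $$\hat r_t(i)=x_t(i)^\top V^{-1}\sum_{\tau\in\Psi}r_\tau x_\tau,\qquad w_t(i)=\alpha\|x_t(i)\|_{V^{-1}},\qquad U_t(i)=\hat r_t(i)+w_t(i).$$
> It then takes the first action that applies.
>
> - **Exploit.** If $w_t(i)\le\alpha\sqrt{d/T}$ for all $i\in I_t$, play a maximizer of $U_t$.
> - **Pass.** If $w_t(i)\le\alpha c^{-s}$ for all $i\in I_t$, call stage $s+1$ with
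> $$I_t'=\Big\{i\in I_t:\ U_t(i)\ge\max_{j\in I_t}U_t(j)-2\alpha c^{-s}\Big\}.$$
> - **Explore.** Play an arm $i\in I_t$ with $w_t(i)>\alpha c^{-s}$, and add $t$ to $\Psi$.

The exploring arm may be selected by any fixed function of $t$, $s$, $I_t$ and $V$, such as the smallest eligible index or the largest width.

We assume $T>d$, since otherwise every policy has $R(T)\le Bd$. Let $S=\lceil\frac12\log_c(T/d)\rceil$, so that $c^{S-1}<\sqrt{T/d}\le c^S$. At stage $S$ the condition for passing implies the condition for exploiting, so stage $S$ never passes.

## 5 REGRET ANALYSIS

Define

$$\beta(\delta)=R\sqrt{2\log(2KST/\delta)}+\sqrt\lambda M,\qquad \ell=\log\Big(e+\frac{L^2T}{d\lambda}\Big).$$

**Theorem 1** (Takemura et al., 2021, with explicit constants). Let $\delta\in(0,1)$ and $\alpha=\beta(\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies

$$R(T)\le 2c^2\ell Bd+\Big(2+\frac{8c^3\ell}{c-1}\Big)\alpha\sqrt{dT}+2S\big(1+\sqrt{2d\ell}\big)\varepsilon T. \tag{1}$$

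In particular, for $c-1=\Theta(1)$ and $\lambda=R^2M^{-2}$,

$$R(T)=\tilde O\big(R\sqrt{dT\log K}+\varepsilon\sqrt d\,T+Bd\big).$$

Here $\tilde O$ hides factors polylogarithmic in $d$, $T$, $1/\delta$ and $LM/R$, and nothing that depends on $K$. The algorithm does not use $\varepsilon$.

To set up the induction, we allow the algorithm to start at any stage and on any part of the problem.

**Definition 1.** A *subproblem* is a non-random set $\mathcal T\subseteq[T]$ of rounds, together with a non-random, nonempty set $I_t\subseteq[K]$ for each $t\in\mathcal T$. Its *gaps* are the numbers $\mu_t(i)-\mu_t(j)$ with $t\in\mathcal T$ and $i,j\in I_t$. The algorithm $\mathcal A_s$ starts with no stored rounds and calls stage $s$ with $I_t$ in each round $t\in\mathcal T$. Its regret on the subproblem is

$$\sum_{t\in\mathcal T}\Big(\max_{i\in I_t}\mu_t(i)-\mu_t(i_t)\Big).$$

The following observation drives the proof. When $\mathcal A_s$ runs on a subproblem, the choice among exploiting, passing and exploring at stage $s$ depends on the past only through $V$. So does the choice of an exploring arm, and only exploring arms change $V$. Hence *the matrices of stage $s$, its exploring arms, and the division of $\mathcal T$ into exploiting, passing and exploring rounds are all non-random.*

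Below, these three kinds of round and the symbols $\Psi,V,\hat r_t,w_t,U_t$ always refer to stage $s$. We put

$$D=2d\ell,\qquad\gamma=\varepsilon(1+\sqrt D).$$

### 5.1 Bound of the Estimation Error

**Lemma 1.** Run $\mathcal A_s$ on a subproblem. There are at most $Dc^{2s}$ exploring rounds. Moreover, with probability at least $1-\delta/S$,

$$|\hat r_t(i)-\mu_t(i)|\le w_t(i)+\gamma\quad\text{for every non-exploring round $t$ and every }i\in I_t. \tag{2}$$

*Proof.* Exploring a vector $x$ multiplies $\det V$ by $1+\|x\|_{V^{-1}}^2>1+c^{-2s}\ge\exp(c^{-2s}/2)$. The determinant starts at $\lambda^d$ and never exceeds $(\operatorname{tr}V/d)^d\le\lambda^de^{d\ell}$. This gives the count.

Fix a non-exploring round $t$ and an arm $i\in I_t$. Put $x=x_t(i)$, $\sigma=\|x\|_{V^{-1}}$, $u=V^{-1}x$, and $a_\tau=x_\tau^\top u$ for $\tau\in\Psi$. All of these are non-random. Taking inner products of $x=\lambda u+\sum_\tau a_\tau x_\tau$ with $u$ and with $\theta$ gives

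$$\sigma^2=\lambda\|u\|_2^2+\sum_{\tau\in\Psi}a_\tau^2,\qquad
\hat r_t(i)-\theta^\top x=\sum_{\tau\in\Psi}a_\tau\eta_\tau(i_\tau)-\lambda\theta^\top u+\sum_{\tau\in\Psi}a_\tau\varepsilon_\tau(i_\tau).$$

The first error term is a sum of independent variables with fixed coefficients, so it is $R\sigma$-sub-Gaussian. Except with probability $\delta/(KST)$,

$$\Big|\sum_{\tau\in\Psi}a_\tau\eta_\tau(i_\tau)\Big|\le(\alpha-\sqrt\lambda M)\sigma. \tag{3}$$

The second term has absolute value at most $\sqrt\lambda M\sigma$. By the Cauchy–Schwarz inequality, the third has absolute value at most $\varepsilon\sqrt{|\Psi|\sigma^2}$. This is at most $\varepsilon\sqrt D$, because $|\Psi|\sigma^2\le Dc^{2s}c^{-2s}$ in a passing round and $|\Psi|\sigma^2\le T(d/T)\le D$ in an exploiting round.

Adding $|\theta^\top x-\mu_t(i)|\le\varepsilon$ and taking a union bound over at most $KT$ pairs $(t,i)$ proves (2). □

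### 5.2 Bound of the Regret of $\mathcal A_s$

Let $H_s=4c^2\alpha D\sum_{q=s}^{S-1}c^q$. Thus $H_S=0$, and $H_s=Dc^{2(s+1)}\cdot4\alpha c^{-s}+H_{s+1}$ for $s<S$.

**Lemma 2.** Let $s\in[S]$, $k=S-s+1$ and $b\ge0$. Consider a subproblem with $n$ rounds whose gaps are at most $b+2\gamma$. With probability at least $1-k\delta/S$, the regret of $\mathcal A_s$ on it is at most

$$Dc^{2s}b+H_s+n\big(2\alpha\sqrt{d/T}+2k\gamma\big). \tag{4}$$

*Proof.* We use downward induction on $s$. Condition on the noise of the exploring rounds. This determines every $\hat r_t$, and hence whether (2) holds. Since these rounds form a non-random set, the noise of the other rounds keeps its original distribution.

Suppose that (2) holds. Then in every non-exploring round,

$$\mu_t(i)-\mu_t(j)\le U_t(i)-U_t(j)+2w_t(j)+2\gamma\qquad(i,j\in I_t). \tag{5}$$

*Exploring rounds.* Each costs at most $b+2\gamma$. By Lemma 1, their total cost is at most $Dc^{2s}b$ plus $2\gamma$ per round.

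*Exploiting rounds.* By (5) with $j=i_t$, each costs at most $2\alpha\sqrt{d/T}+2\gamma$. If $s=S$, there are no other rounds and the proof is complete.

*Passing rounds.* If $i$ is discarded and $j$ maximizes $U_t$, the right side of (5) is at most $2\gamma$. Replacing $I_t$ by $I_t'$ therefore lowers the best mean by at most $2\gamma$. If $i$ and $j$ are both kept, the right side of (5) is at most $4\alpha c^{-s}+2\gamma$.

Under our conditioning the sets $I_t'$ are non-random. They thus form a subproblem with gaps at most $4\alpha c^{-s}+2\gamma$, and the later stages are exactly $\mathcal A_{s+1}$ run on it. Apply the induction hypothesis with $4\alpha c^{-s}$ in place of $b$, and add the loss of $2\gamma$ per round. Except with conditional probability $(k-1)\delta/S$, the passing rounds cost at most $H_s$ plus $2\alpha\sqrt{d/T}+2k\gamma$ per round.

The three costs sum to at most (4). Since (2) fails with probability at most $\delta/S$, the total failure probability is at most $k\delta/S$. □

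### 5.3 Bound of $R(T)$

*Proof of Theorem 1.* Algorithm 1 is $\mathcal A_1$ run on the whole problem. Lemma 2 with $s=1$, $b=B$ and $n=T$ gives

$$R(T)\le c^2DB+H_1+2\alpha\sqrt{dT}+2S\gamma T$$

with probability at least $1-\delta$. Since $c^S\le c\sqrt{T/d}$,

$$H_1\le\frac{4c^2\alpha Dc^S}{c-1}\le\frac{8c^3\ell}{c-1}\,\alpha\sqrt{dT},$$

which proves (1). For $c-1=\Theta(1)$ and $\lambda=R^2M^{-2}$, we have $S=O(\log T)$ and $\alpha=R\big(1+\sqrt{2\log(2KST/\delta)}\big)$. The asymptotic bound follows. □

## 6 CONCLUSION

We proved the regret bound of Takemura et al. (2021) by removing one stage at a time. Each removal leaves a problem of the same kind, so the only stage that ever needs analysis has a fixed design.

The argument also yields the $K$-free bound mentioned at the end of their paper, and for that bound conditionally sub-Gaussian noise is enough. We use Theorem 1 of Abbasi-Yadkori et al. (2011). It states that if the vectors $X_\tau$ are predictable, the noise $\eta_\tau$ is adapted and conditionally $R$-sub-Gaussian, and $V_t=\lambda I_d+\sum_{\tau\le t}X_\tau X_\tau^\top$, then with probability at least $1-\delta'$, for all $t$,

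$$\Big\|\sum_{\tau\le t}\eta_\tau X_\tau\Big\|_{V_t^{-1}}^2\le R^2\Big(\log\frac{\det V_t}{\lambda^d}+2\log\frac1{\delta'}\Big).$$

Apply this to each stage with $\delta'=\delta/S$, taking $X_\tau=x_\tau$ if the stage stores round $\tau$ and $X_\tau=0$ otherwise. With $\alpha=R\sqrt{d\ell+2\log(S/\delta)}+\sqrt\lambda M$, the Cauchy–Schwarz inequality gives (3) at all stages and rounds at once. Given (3), the regret calculation is valid for each realization of the noise. Hence (1) holds with this $\alpha$, which gives regret $\tilde O(Rd\sqrt T+\varepsilon\sqrt d\,T+Bd)$.

## A DEPENDENT NOISE

This appendix justifies the form of Assumption 1 and is not part of the proof of Theorem 1. It is known that least squares becomes biased when measurements are chosen according to earlier noise (Lattimore and Szepesvári, 2020, exercises of Chapter 20; Khamaru et al., 2021). We show that dependent noise can make stage 1 choose the measurements of stage 2 in this way, even though the arms are fixed.

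**Proposition 1.** Fix $\delta\in(0,1)$, and let $K=c=2$, $R=M=\lambda=1$, $\varepsilon=0$ and $\alpha=\beta(\delta)$. For all large $T$ there is an instance with the following properties.

- The arms and means are fixed in advance, and $d$, $L$ and $B$ are polylogarithmic in $T$.
- The noise is $1$-sub-Gaussian given the past and the current arm.
- Algorithm 1 has $R(T)\ge T/9$ with probability tending to one as $T\to\infty$.

*Proof.* Let $m=\lceil\log^2T\rceil$ and $d=2m+1$, and note that $1\le\alpha=O(\sqrt{\log T})$. Take $T$ large enough that $m\ge8$ and $\sqrt{d/T}<1/4$. For an orthonormal basis $e_0,e_1,\dots,e_m,f_1,\dots,f_m$, set

$$\theta=\frac{e_0}2+\sum_{k=1}^m\frac{f_k}{2\sqrt m},\qquad y_k=\frac{e_k}3+\frac{e_0}{\sqrt m},\qquad z_k=\frac h2f_k.$$

Then $\|\theta\|_2\le1$ and $\|y_k\|_2\le1/2$. By continuity, we can choose $h>0$ so that

$$\frac{h^3}{4\sqrt m\,(1+h^2)}+\frac{\alpha h}{2\sqrt{1+h^2}}=\alpha\|y_k\|_2+\alpha. \tag{6}$$

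Any solution satisfies $1<h\le12\alpha\sqrt m$, so $L$ and $B$ below are polylogarithmic.

Call $\|x\|_{V^{-1}}$ the *uncertainty* of $x$ at a stage. Stage 1 explores when an uncertainty exceeds $1/2$, and stage 2 when one exceeds $1/4$. Offering a single vector means that both arms equal it. For $k=1,\dots,m$, present the following 19 rounds. The noise is zero unless specified.

1. Offer $e_k/2$, with a fresh uniform sign $\xi_k$ as noise. Stage 1 passes, and stage 2 stores the round.
2. Offer $hf_k$, with noise $\zeta_k$ equal to $0$ if $\xi_k=1$ and to a fresh uniform sign otherwise. Stage 1 stores the round.
3. Offer $z_k$ sixteen times. Its uncertainty at stage 1 lies in $(1/4,1/2)$, so stage 1 passes. Storing $j$ copies brings its uncertainty at stage 2 below $1/\sqrt j$. After these rounds, that uncertainty is therefore at most $1/4$.
4. Offer $y_k$ and $z_k$.

Given the past, each noise variable is zero or a uniform sign, so it is conditionally $1$-sub-Gaussian.

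In step 4, stage 1 passes. It has stored only multiples of $f_1,\dots,f_k$, so by (6) its indices satisfy

$$U(z_k)-U(y_k)=\alpha+\frac{h^2}{2(1+h^2)}\,\zeta_k.$$

Its elimination threshold is $\alpha$, so $y_k$ survives exactly when $\zeta_k\le0$. At stage 2, $e_k$ is an eigenvector of $V$ with eigenvalue $5/4$. The squared uncertainty of $y_k$ is thus at least $4/45>1/16$, while $z_k$ is not eligible for exploration. Hence stage 2 stores $y_k$ exactly for $k$ in the set $A=\{k:\zeta_k\le0\}$.

The variables $\xi_k\mathbf 1\{k\in A\}$ are independent, bounded by one, and have mean $1/4$. Their sum $Z$ is therefore at least $m/8$ with probability tending to one. Assume that this occurs.

After the $m$ blocks, the coordinates $v_0,\dots,v_m$ of the stage-2 ridge estimate along $e_0,\dots,e_m$ minimize

$$v_0^2+\sum_{k=1}^m\Big[v_k^2+\Big(\frac{v_k}2-\xi_k\Big)^2\Big]+\sum_{k\in A}\Big(\frac{v_k}3+p\Big)^2,\qquad p=\frac{v_0-1/2}{\sqrt m}.$$

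The normal equations give $v_k/3+p=(6\xi_k+45p)/49$ for $k\in A$, and $v_0=-m^{-1/2}\sum_{k\in A}(v_k/3+p)$. With $a=|A|/m\le1$, we obtain, for large $T$,

$$v_0=\frac{45a/2-6Z/\sqrt m}{49+45a}\le\frac12-\frac{\sqrt m}{126}<-3\alpha.$$

In every remaining round, offer $e_0/4$ and the zero vector. Stage 1 passes both, since their indices are $\alpha/4$ and $0$. Stage 2 does not explore, since both uncertainties are at most $1/4$. Its indices satisfy $U(e_0/4)\le(v_0+\alpha)/4<-\alpha/2$ and $U(0)=0$, and its elimination threshold is $\alpha/2$. Whether it exploits or passes, the zero vector is played and nothing is stored. Each such round costs $1/8$, so $R(T)\ge(T-19m)/8\ge T/9$ for large $T$. □
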